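\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\bl}{\mathrm{bl}}

\title{Peer Prediction with Fewer Tasks than Labels:\\ A Staircase of Exponents}
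\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When ground truth is unavailable, an annotator can be paid by comparing her labels with a peer's labels on the same tasks. Suppose there are $C$ possible labels, their joint distribution is unknown, and payments lie in $[0,1]$. How many tasks are needed so that misreporting gains at most $\eps$, while informative labels earn at least $\gamma$ more than guessing? We show that for fixed $\eps$ and $\gamma$ the answer is polynomially smaller than $C$, and that its exponent is a step function of $\gamma/\eps$. If $r-1<\gamma/\eps<r$ for an integer $r$, and $\kappa=2^{r+1}-1$, then
$\Theta\bigl(C^{1-1/\kappa}/(\log C)^{1-3/\kappa}\bigr)$
tasks are necessary and sufficient. The successive exponents are $2/3$, $6/7$, $14/15$, and so on. We then locate the end of this staircase: once $\eps$ is below a small multiple of $1/\log\log C$, the answer is $\Theta\bigl(C/(\eps\log(C/\eps))\bigr)$. We also show that the polynomial savings disappear if both annotators may deviate together, in which case $\Theta(C)$ tasks are needed for fixed $\eps<\gamma$. The payment rules are explicit, and the lower bounds hold for every payment rule.
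\end{abstract}

\section{Introduction}
\label{sec:intro}

Labels for training and evaluating models often come from annotators whose answers cannot be checked. Multi-task peer prediction pays such an annotator by comparing her reports with those of a peer on a common batch of tasks \citep{miller2005,dasgupta2013,shnayder2016}. A useful payment rule must meet two requirements. Misreporting should not be profitable, and informative reports should earn more than guesses. A rule is \emph{detail-free} if it does so without knowing the joint distribution of the two annotators' labels. The main cost of a detail-free rule is the number of shared tasks. This cost matters most when the number $C$ of labels is large, as with fine-grained categories or diagnostic codes.

In existing guarantees for general distributions, the number of tasks grows at least linearly with $C$. The detail-free correlated agreement mechanism limits the gain from misreporting to $\eps$ using $O(C^3/\eps^2)$ tasks \citep{shnayder2016}. The determinant mechanism of \citet{kong2020} is exactly truthful with $2C$ tasks, but it offers no incentive when the joint distribution is singular, for instance when one label is never used. \citet{schoenebeck2021} set out the goal of approximate truthfulness with as few tasks as possible, and gave upper bounds by a reduction to learning. To our knowledge, the optimal number of tasks has remained open, as has the question of whether it can be polynomially smaller than $C$.

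We determine this number in Section~\ref{sec:complexity}. With fewer tasks than labels, most labels may appear at most once, so part of the dependence between the annotators cannot be seen. An annotator can expose that part by merging labels. No rule can prevent this, but a rule can limit the profit. In Section~\ref{sec:rules}, we construct a bias-corrected agreement score whose mean, after any misreport, is at most a known multiple of the square root of its previous value (Lemma~\ref{lem:score}). We then place $r$ thresholds along the iterates of this square-root map and pay an equal amount for each threshold passed. A misreport gains at most one installment, while an informative annotator collects all $r$.

Section~\ref{sec:lower} shows that nothing better is possible. Starting from an informative annotator, we alternate two operations. One replaces her distribution by a less informative one that the payment rule cannot tell apart. The other replaces it by a distribution from which it can be obtained by misreporting, and so lowers the payment by at most $\eps$. If there are too few tasks, this chain reaches a guessing annotator after only $r-1$ operations of the second kind.

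We obtain three results.
\begin{enumerate}
\item \textbf{Fixed tolerance.} The optimal number of tasks follows a staircase with exponents $1-1/(2^{r+1}-1)$. The upper and lower bounds agree up to constant factors, including the powers of $\log C$ (Theorem~\ref{thm:staircase}).
\item \textbf{Small tolerance.} The staircase ends when $1/\eps$ is of order $\log\log C$. Beyond that point, the optimal number is $\Theta(C/(\eps\log(C/\eps)))$ (Theorem~\ref{thm:small}).
\item \textbf{Joint deviations.} If both annotators may misreport together, the optimal number at fixed tolerance is $\Theta(C)$ (Theorem~\ref{thm:joint}). Thus approximate dominant truthfulness and approximate informed truthfulness are polynomially separated.
\end{enumerate}

\paragraph{Related work.}
\citet{kongschoenebeck2019} proposed paying a dependence measure that obeys the data processing inequality. The quadratic measure below belongs to their Bregman family. An exact implementation with a fixed number of tasks requires a polynomial measure. Such measures and their limitations are studied by \citet{kong2020,kong2022,kong2026} and \citet{aznag2026}. Our definition is a quantitative form of dominant truthfulness as defined by \citet{kong2022}. Restricting the distribution can remove the dependence on $C$, for example when the signs of the correlations are known \citep{shnayder2016} or a parametric model is available \citep{schoenebeck2021}. We impose no such restriction on the distributions for which truthfulness must hold.

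Our technical tools come from distribution testing. The first exponent, $2/3$, is the known exponent of closeness testing \citep{batu2013,valiant2011,chan2014}, and Lemma~\ref{lem:first} adapts the corresponding lower-bound argument of \citet{diakonikolas2016}. The closest earlier work is that of \citet{canonne2022}, who found the square-root tradeoff between two distance thresholds in tolerant testing, up to a logarithmic factor. Each later step of our staircase is a version of their tradeoff. Gaining a logarithm by polynomial bias correction, and matching it by moment matching, is established in functional estimation \citep{valiants2011,jiao2015,wu2016,orlitsky2016}. Our contribution is to identify how these steps compose under an incentive constraint, in both directions. A single testing bound does not suffice, because a truthful rule need not estimate or test any prescribed quantity.

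\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
We write $[C]\coloneqq\{1,\ldots,C\}$, $e_y$ for a coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $\TV$ for total variation distance. Poisson probabilities are $\Poi(\lambda;j)\coloneqq e^{-\lambda}\lambda^j/j!$. Logarithms are natural unless a base is shown.

\subsection{Multi-task peer prediction}
On each task, the annotator observes a label $X\in[C]$ and her peer reports a label $Y\in[m]$, where $m\ge2$. Their joint distribution is a $C\times m$ matrix $U$ with marginals $p$ and $q$.

\begin{assumption}[Similar tasks and consistent strategies]
\label{ass:model}
The pairs $(X_i,Y_i)$, $i\in[T]$, are independent with common distribution $U$. The annotator applies one column-stochastic $C\times C$ matrix $S$, her \emph{strategy}, independently to each $X_i$.
\end{assumption}

This is the standard model \citep{shnayder2016,kong2020}, and we assume it throughout. The reported pairs are independent with distribution $SU$. A strategy is \emph{uninformed} if its columns are equal. A \emph{payment rule} is a function $s:([C]\times[m])^T\to[0,1]$, with expected payment
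\[
 F(U)\coloneqq\E_{U^{\otimes T}}[s].
\]
Randomized rules are covered by averaging over their randomness. A rule for $T$ tasks is also a rule for any larger number, since it can ignore tasks. To pay both annotators, we apply a rule to each in turn.

\subsection{Approximate truthfulness}
For $p_x>0$, let $\theta_x\coloneqq U(x,\cdot)/p_x-q$, and set $\theta_x\coloneqq0$ otherwise. The \emph{quadratic mutual information} is
\[
 I(U)\coloneqq\textstyle\sum_x p_x\|\theta_x\|^2\in[0,1].
\]
It vanishes exactly when $X$ and $Y$ are independent. Jensen's inequality gives $I(SU)\le I(U)$. We fix a constant $\iota\in(0,1/2)$ and call $U$ \emph{informative} if $I(U)\ge\iota$. When $m=C$, we have
\[
 P(X=Y)-\textstyle\sum_xp_xq_x=\sum_xp_x\theta_x(x)\le\sqrt{I(U)}.
\]
Hence $U$ is informative whenever the annotators' agreement exceeds chance by $\sqrt\iota$.

\begin{definition}[Task complexity]
\label{def:complexity}
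A rule is \emph{$\eps$-truthful} if $F(SU)\le F(U)+\eps$ for every $U$ and every strategy $S$. It has \emph{margin $\gamma$} if $F(U)\ge F(SU)+\gamma$ for every informative $U$ and every uninformed $S$. The \emph{task complexity} $T^\star(C,m,\eps,\gamma)$ is the least $T$ for which some rule has both properties.
\end{definition}

Because $U$ is arbitrary, the bound on the gain holds whichever consistent strategy the peer uses. The margin excludes constant payments.

\section{Task Complexity}
\label{sec:complexity}

For an integer $r\ge1$, define
\begin{equation}
 \kappa\coloneqq2^{r+1}-1,\qquad
 T_r(C)\coloneqq\frac{C^{1-1/\kappa}}{(\log C)^{1-3/\kappa}}.
 \label{eq:Tr}
\end{equation}

\begin{theorem}[Fixed tolerance]
\label{thm:staircase}
Fix $\eps,\gamma\in(0,1)$ and an integer $r\ge1$ with $r-1<\gamma/\eps<r$. As $C\to\infty$, uniformly in $m\ge2$,
\[
 T^\star(C,m,\eps,\gamma)=\Theta\bigl(T_r(C)\bigr).
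\]
The constants depend only on $\eps,\gamma,\iota$.
\end{theorem}

\begin{theorem}[Small tolerance]
\label{thm:small}
Fix $\gamma\in(0,1)$. There is $c_0>0$ such that, for all $C\ge5$, $m\ge2$, and $0<\eps\le c_0/\log\log C$,
\[
 T^\star(C,m,\eps,\gamma)=\Theta\!\left(\frac{C}{\eps\log(C/\eps)}\right).
\]
All constants depend only on $\gamma,\iota$.
\end{theorem}

The upper bounds are Propositions~\ref{prop:ladder} and~\ref{prop:linear}. The lower bounds are Propositions~\ref{prop:lower-fixed} and~\ref{prop:lower-small}. Table~\ref{tab:rates} lists the first steps.

\begin{table}[ht]
\centering\small
\caption{Order of the task complexity for a fixed margin $\gamma$.}
\label{tab:rates}
\begin{tabular}{@{}ll@{}}
\toprule
Ratio $\gamma/\eps$ & Number of tasks\\
\midrule
In $(0,1)$ & $C^{2/3}$\\
In $(1,2)$ & $C^{6/7}/(\log C)^{4/7}$\\
In $(2,3)$ & $C^{14/15}/(\log C)^{4/5}$\\
In $(3,4)$ & $C^{30/31}/(\log C)^{28/31}$\\
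At least a large multiple of $\log\log C$ & $C/(\eps\log(C/\eps))$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Origin of the exponents]
\label{rem:exponents}
With $T$ tasks, dependence of size about $t_1=(C^2/T^3)^{1/4}$ can look like independence. Dependence of size about $t_{i+1}=\sqrt{t_iC/(T\log T)}$ can look like dependence of size $t_i$. The condition $t_r\asymp1$ is equivalent to $T\asymp T_r(C)$.
\end{remark}

\section{Payment Rules}
\label{sec:rules}

\subsection{A corrected agreement score}
Let $n\coloneqq\lfloor T/2\rfloor$. In this section, $(X_i,Y_i)$ denotes a reported pair. We use the second half of the peer's labels to center the first half:
\[
 D_i\coloneqq e_{Y_i}-e_{Y_{n+i}},\qquad i\in[n].
\]
Then $\E[D_i\mid X_i]=\theta_{X_i}$. Group the first $n$ tasks into bins according to $X_i$, and let $n_x$ be the size of bin $x$. For $n_x\ge2$, let
\[
 A_x\coloneqq\frac1{n_x(n_x-1)}\sum_{i\ne j:\,X_i=X_j=x}\langle D_i,D_j\rangle,
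\]
and set $A_x\coloneqq0$ otherwise. This estimates $\|\theta_x\|^2$ whenever the bin has two tasks. Weighting the bins by $n_x/n$ would lose the contribution of singleton bins. We compensate with alternating weights on the other small bins.

\begin{definition}[Corrected agreement score]
\label{def:score}
For an integer $d\ge2$, let $c_d(0)\coloneqq0$ and $c_d(j)\coloneqq(-1)^{j+1}\binom dj/d$ for $j\ge1$. Define
\[
 Z_d\coloneqq\frac1n\sum_{x=1}^C\bigl(n_x-c_d(n_x)\bigr)A_x,
 \qquad \mu_d(U)\coloneqq\E_{U^{\otimes T}}[Z_d].
\]
\end{definition}

\begin{lemma}[Mean and concentration]
\label{lem:score}
Let $n\ge4$ and $2\le d\le n$. For every $U$,
\begin{align}
 \frac{I(U)^2}{288\,(1+C/(dn))}&\le\mu_d(U)\le2I(U),\label{eq:sandwich}\\
 |\mu_d(U)-I(U)|&\le\frac{4C}{dn}.\label{eq:bias}
\end{align}
Moreover, $\Var(Z_d)\le4^{d+3}/n$, and $P(|Z_d-\mu_d(U)|\ge t)\le2\exp(-2nt^2/4^{d+4})$ for $t>0$.
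\end{lemma}
See Appendix~\ref{app:score} for the proof. None of these bounds depends on $m$.

\subsection{The ladder rule}
Eq.~\eqref{eq:sandwich} and $I(SU)\le I(U)$ limit how far a misreport can raise the mean score. We space the thresholds accordingly. The lowest threshold uses $d=2$ to keep the variance small. The others use a logarithmic $d$ to reduce the bias.

\begin{definition}[Ladder rule]
\label{def:ladder}
Let $n\ge2^{16}$, $r\ge1$, and $\zeta,\delta\in(0,1)$. Put $d_0\coloneqq2$ and $d_i\coloneqq\lfloor\frac18\log_2n\rfloor$ for $i\ge1$. Define
\[
 \rho_i\coloneqq1+\frac{C}{d_in},\qquad
 \tau_0\coloneqq\frac{64}{\sqrt{\delta n}},\qquad
 \tau_{i+1}\coloneqq96\sqrt{\rho_i\tau_i}.
\]
The \emph{ladder rule} pays
\[
 s\coloneqq\frac{\zeta}{r}\sum_{i=0}^{r-1}\one(Z_{d_i}\ge\tau_i).
\]
\end{definition}

\begin{proposition}[Guarantee for the ladder rule]
\label{prop:ladder}
Let $\eps,\gamma\in(0,1)$ and $\gamma<r\eps$. There are constants $\zeta,\delta,K$ such that, for all large $C$ and every $m$, the ladder rule with $T=\lceil KT_r(C)\rceil$ is $\eps$-truthful and has margin $\gamma$.
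\end{proposition}
Appendix~\ref{app:ladder} contains the proof.

\subsection{The linear rule}
For small $\eps$, we use the score itself. Take $d=\lfloor\frac18\log_2n\rfloor$, clip $Z_d$ to $[-1,3]$, and map this interval increasingly and affinely onto $[0,1]$. We call the resulting payment the \emph{linear rule}.

\begin{proposition}[Guarantee for the linear rule]
\label{prop:linear}
There is an absolute constant $K$ such that, for $n\ge2^{16}$, the linear rule satisfies
\begin{equation}
 \sup_U\left|F(U)-\frac{1+I(U)}4\right|\le\frac{KC}{T\log T}.
 \label{eq:linear}
\end{equation}
Consequently, for fixed $\gamma\in(0,1)$, we have $T^\star=O(C/(\eps\log(C/\eps)))$ for all $C\ge2$ and $\eps\in(0,1)$.
\end{proposition}
Appendix~\ref{app:linear} contains the proof.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Two payment envelopes}
Let $C\ge5$. All distributions in this section have $Y$ uniform on two labels, so the bounds apply for every $m\ge2$. We describe such a distribution by its channel $W(x,y)\coloneqq P(X=x\mid Y=y)$, and write $F(W)$ for its expected payment. A label $x$ \emph{reveals} $y$ if $W(x,y)$ is the only nonzero entry of row $x$. Define
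\[
 \alpha(W)\coloneqq\min_{y\in[2]}\sum_{x\text{ reveals }y}W(x,y),
 \qquad
 \beta(W)\coloneqq1-\sum_x\min_{y\in[2]}W(x,y).
\]
Here $1-\beta$ is the Doeblin coefficient, whose connection with erasure channels is well known \citep{makur2024}.

\begin{definition}[Payment envelopes]
For $b\in[0,1]$, let
\[
 f^-(b)\coloneqq\inf\{F(W):\alpha(W)\ge b\},\qquad
 f^+(b)\coloneqq\sup\{F(V):\beta(V)\le b\}.
\]
On the odds scale, write $g^\pm(t)\coloneqq f^\pm(t/(1+t))$ for $t\ge0$.
\end{definition}
Both envelopes are nondecreasing. The value $f^+(0)$ is the best payment available to an uninformed annotator.

\begin{lemma}[Consequences of the incentive constraints]
\label{lem:envelopes}
For an $\eps$-truthful rule and every $b\in[0,1]$:
\begin{enumerate}[label=(\alph*)]
\item $f^-(b)\le f^+(b)\le f^-(b)+\eps$;
\item $f^+(b)\le f^+(0)+Tb$;
\item if the rule has margin $\gamma$, then $f^-(2\iota)\ge f^+(0)+\gamma$.
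\end{enumerate}
\end{lemma}
See Appendix~\ref{app:envelopes} for the proof.

\subsection{Hiding dependence in rare labels}
The next two lemmas hold for every payment rule, truthful or not. Set
\begin{equation}
 k\coloneqq\left\lfloor\frac{C-3}2\right\rfloor\ge\frac C6,\qquad
 L\coloneqq\lceil5\log T\rceil,\qquad
 M\coloneqq\frac{k}{160\,TL}.
 \label{eq:kLM}
\end{equation}

\begin{lemma}[First step]
\label{lem:first}
If $t>0$ and $k\ge4T(1+3t)$, then
\[
 g^-(t)\le g^+(0)+250\,T^{3/2}t^2/k+2e^{-T/4}.
\]
\end{lemma}

\begin{lemma}[Later steps]
\label{lem:later}
Let $T\ge100$, $C\le T^2$, $\delta\in(0,1)$, and $t>0$. If $t'\coloneqq48t^2/(\delta M)$ satisfies $t'\le\min(1,t)$, then
\[
 g^-(t)\le g^+(t')+3\delta+T^{-2}.
\]
\end{lemma}
The proofs appear in Appendices~\ref{app:first} and~\ref{app:later}.

\subsection{Combining the steps}
Lemma~\ref{lem:later} passes from the lower envelope to the upper envelope at a smaller argument. Lemma~\ref{lem:envelopes}(a) returns to the lower envelope at cost $\eps$. Alternating them gives the following bound.

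\begin{proposition}[Lower bound at fixed tolerance]
\label{prop:lower-fixed}
Fix $r\ge1$, $b\in(0,1)$, and $\xi\in(0,1)$. There is $c>0$ such that, for all large $C$, every $\eps$-truthful rule with $T\le cT_r(C)$ satisfies
\[
 f^-(b)\le f^+(0)+(r-1)\eps+\xi.
\]
In particular, $T^\star=\Omega(T_r(C))$ for fixed $\eps,\gamma$ with $\gamma>(r-1)\eps$.
\end{proposition}

\begin{remark}[A single target distribution]
Suppose the margin is required only at one fixed channel $V$ with $\beta(V)<1$, known to the designer. By Lemma~\ref{lem:envelopes}(a) and Proposition~\ref{prop:lower-fixed}, $\Omega(T_r(C))$ tasks are still needed when $\gamma>r\eps$. Knowing the target therefore saves at most one step.
\end{remark}

When $T\log T$ exceeds $C$, one step can hide only an amount of order $M$. We then combine an averaging argument, which accounts for $O(1/M)$ such steps, with $O(\log\log C)$ applications of Lemma~\ref{lem:later}.

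\begin{proposition}[Lower bound at small tolerance]
\label{prop:lower-small}
Fix $\gamma\in(0,1)$. There are $c,c_0>0$ such that $T^\star\ge cC/(\eps\log(C/\eps))$ whenever $C\ge5$ and $0<\eps\le c_0/\log\log C$.
\end{proposition}
The two propositions are proved in Appendices~\ref{app:lower-fixed} and~\ref{app:lower-small}.

\section{Joint Deviations}
\label{sec:joint}
Informed truthfulness \citep{shnayder2016} also compares truthful reporting with profiles in which both annotators deviate. Let $m=C$. Call a rule \emph{jointly $\eps$-truthful} if $F(SUR^{\mathsf T})\le F(U)+\eps$ for all $U$ and all strategies $S,R$. It has \emph{joint margin $\gamma$} if $F(U)\ge F(U_0)+\gamma$ for every informative $U$ and every product distribution $U_0$.

\begin{theorem}[Task complexity under joint deviations]
\label{thm:joint}
Fix $0<\eps<\gamma<1$. The least number of tasks for which some rule is jointly $\eps$-truthful with joint margin $\gamma$ is $\Theta(C)$. The upper bound is $O(C/\eps^2)$, with a constant depending only on $\gamma,\iota$.
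\end{theorem}
See Appendix~\ref{app:joint} for the proof. The lower bound uses a dependence that becomes visible only after labels are merged, and that is spread over the labels of both annotators.

\section{Conclusion and Limitations}
At any fixed tolerance, approximately truthful peer prediction needs polynomially fewer tasks than labels. The exponent is set by the integer part of the ratio between the margin and the tolerance. The polynomial savings end when the tolerance is of order $1/\log\log C$, or when the annotators can deviate together.

Our results assume independent tasks, consistent strategies, bounded payments, and a number of tasks fixed in advance. Theorem~\ref{thm:staircase} excludes integer values of $\gamma/\eps$, and its constants are not optimized. We do not give the exact order when $\eps$ tends to zero but stays above $c_0/\log\log C$. The lower bound in Theorem~\ref{thm:small} requires $C\ge5$. For joint deviations, the optimal dependence on $\eps$ remains open.

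\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section*{Supplementary Material}
Appendix~\ref{app:rules} proves the upper bounds of Section~\ref{sec:rules}. Appendix~\ref{app:lower} proves the lower bounds of Section~\ref{sec:lower}, and Appendix~\ref{app:joint} treats joint deviations.

\section{Payment Rules: Statements and Proofs}
\label{app:rules}

\subsection{Effective bin weights}
For $p\in(0,1]$ and $B\sim\operatorname{Binomial}(n,p)$, define
\[
 \omega(p)\coloneqq\frac{\E[B-c_d(B)]}{np}=1-\frac{\E[c_d(B)]}{np}.
\]

\begin{lemma}[Bounds on the effective weight]
\label{lem:omega}
If $n\ge4$ and $2\le d\le n$, then
\[
 |\omega(p)-1|\le\frac2{dnp},\qquad
 \frac{\min(1,dnp)}{144}\le\omega(p)\le2.
\]
\end{lemma}
\begin{proof}
Let
\[
 Q(p)\coloneqq\sum_{j=0}^d(-1)^j\binom dj\binom nj p^j(1-p)^{n-j},
\]
so that $d\,\E[c_d(B)]=(1-p)^n-Q(p)$. The first bound follows once we show $|Q(p)|\le1$.

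Put $u\coloneqq\sqrt{1-p}$ and $v\coloneqq\sqrt p$. Consider the polynomials
\[
 \varphi(z)\coloneqq z_1^nz_2^d,\qquad
 \psi(z)\coloneqq(uz_1+vz_2)^n(-vz_1+uz_2)^d
\]
in $L^2$ of two independent standard complex Gaussians. Distinct monomials are orthogonal, and $\varphi$ and $\psi$ have equal norms by rotation invariance. By Cauchy--Schwarz, the coefficient of $z_1^nz_2^d$ in $\psi$ has absolute value at most one. This coefficient is $\sum_j(-1)^j\binom dj\binom nj v^{2j}u^{n+d-2j}$. Multiplying it by $u^{n-d}\le1$ gives $Q(p)$.

If $dnp\ge4$, the first bound gives $\omega(p)\in[1/2,3/2]$. Now suppose $dnp<4$, which implies $p<1/2$. Put $o\coloneqq p/(1-p)$ and $w\coloneqq(d-1)(n-1)o$. Then $dnp/4\le w<8$, and
\[
 1-\omega(p)=(1-p)^{n-1}\sum_{j\ge0}(-1)^jb_j,
 \qquad b_j\coloneqq\frac1{dn}\binom d{j+1}\binom n{j+1}o^j.
\]
Here $b_0=1$, $b_1=w/4$, and $b_{j+1}\le wb_j/(j+2)^2\le\frac89b_j$ for $j\ge1$. The alternating sum therefore lies between $1-b_1\ge-1$ and $1-b_1+b_2\le1-w/36$. Since $1-w/36>0$, multiplication by $(1-p)^{n-1}$ keeps it in $[-1,1-w/36]$. Thus $dnp/144\le\omega(p)\le2$.
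\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}
\label{app:score}
\begin{proof}
Given $X_1,\ldots,X_n$, the vectors $D_i$ are independent with means $\theta_{X_i}$. Hence $A_x$ has conditional mean $\|\theta_x\|^2$ when $n_x\ge2$. Also $j-c_d(j)=0$ for $j\in\{0,1\}$. With sums restricted to $p_x>0$, it follows that
\[
 \mu_d(U)=\sum_xp_x\,\omega(p_x)\|\theta_x\|^2.
\]
We have $\|\theta_x\|^2\le2$. Lemma~\ref{lem:omega} now gives Eq.~\eqref{eq:bias} and the upper bound in Eq.~\eqref{eq:sandwich}. For the lower bound, Cauchy--Schwarz gives
\[
 I(U)^2\le2\Bigl(\sum_xp_x\|\theta_x\|\Bigr)^2
 \le2\mu_d(U)\sum_x\frac{p_x}{\omega(p_x)}
 \le288\,\mu_d(U)\sum_x\Bigl(p_x+\frac1{dn}\Bigr).
\]

For concentration, view $Z_d$ as a function of the $n$ independent pairs $(X_i,D_i)$. Every inner product $\langle D_i,D_j\rangle$ lies in $[-2,2]$. Suppose we insert a pair into a bin of size $j\ge2$ whose sum of inner products over ordered pairs is $P$. The sum increases by some $\Delta$ with $|\Delta|\le4j$, so $n_xA_x$ changes by
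\[
 \left|\frac{P+\Delta}{j}-\frac P{j-1}\right|\le4+\frac{|P|}{j(j-1)}\le6.
\]
For $j\le1$ the change is at most $4$. Since $|c_d|\le2^d$ and $|A_x|\le2$, the term $c_d(n_x)A_x$ changes by at most $2^{d+2}$. A replacement is one deletion and one insertion. It therefore changes $Z_d$ by at most $2(6+2^{d+2})/n\le2^{d+4}/n$.

A function of $n$ independent variables with differences bounded by $c$ has variance at most $nc^2/4$, and its two-sided tail at $t$ is at most $2\exp(-2t^2/(nc^2))$ \citep[Corollary~3.2 and Theorem~6.2]{boucheron2013}. These facts give the last two assertions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ladder}}
\label{app:ladder}
\begin{proof}
Choose $\zeta$ with $\gamma<\zeta<\min(1,r\eps)$. Then choose $\delta>0$ with $\zeta-2\delta\ge\gamma$ and $\zeta/r+2\delta\le\eps$.

\emph{Thresholds.}
Let $B\coloneqq96^2\rho_1$. For $i\ge1$, the recursion reads $\tau_{i+1}/B=(\tau_i/B)^{1/2}$. Since $\kappa+1=2^{r+1}$,
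\[
 \tau_r^{\kappa+1}=\tau_1^4B^{\kappa-3}=96^4\rho_0^2\tau_0^2B^{\kappa-3}.
\]
For fixed $K$, we have $T\log T=o(C)$, and $\log T\ge\frac12\log C$ for large $C$. Hence, for large $C$, $\rho_0=O(C/T)$ and $\rho_1=O(C/(T\log C))$ with absolute constants. Therefore
\[
 \tau_r^{\kappa+1}=O\!\left(\frac{C^{\kappa-1}}{T^\kappa(\log C)^{\kappa-3}}\right)=O(K^{-\kappa}),
\]
with constants depending only on $r,\delta$. Choose $K$ so that $\tau_r\le\iota$. If some $\tau_i$ exceeded one, all later thresholds would too. Thus $\tau_i\le1$ for $i\le r$, and the recursion gives $\tau_0\le\cdots\le\tau_r$.

\emph{Accuracy of each test.}
We claim that $4\Var(Z_{d_i})/\tau_i^2\le\delta$ for $0\le i<r$ and large $C$. For $i=0$, this follows from $\Var(Z_2)\le1024/n$. For $i\ge1$, it follows from $\Var(Z_{d_i})\le64n^{-3/4}$ and $\tau_i\ge\sqrt{\tau_0}\ge n^{-1/4}$. By Chebyshev's inequality, test $i$ is passed with probability at least $1-\delta$ if its mean is at least $2\tau_i$. It is passed with probability at most $\delta$ if its mean is at most $\tau_i/2$.

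\emph{Truthfulness.}
If $\mu_{d_i}(U)\ge2\tau_i$ for every $i<r$, then $F(U)\ge\zeta-\delta$. No strategy then gains more than $\delta$. Otherwise, let $i<r$ be the least index with $\mu_{d_i}(U)<2\tau_i$. The preceding $i$ tests give $F(U)\ge\zeta i/r-\delta$. Eq.~\eqref{eq:sandwich} gives
\begin{equation}
 I(U)\le24\sqrt{\rho_i\tau_i}=\tau_{i+1}/4.
 \label{eq:small-I}
\end{equation}
For every strategy $S$ and every $j$ with $i<j<r$,
\[
 \mu_{d_j}(SU)\le2I(SU)\le2I(U)\le\tau_j/2.
\]
Thus $F(SU)\le\zeta(i+1)/r+\delta\le F(U)+\zeta/r+2\delta\le F(U)+\eps$.

\emph{Margin.}
If $U$ is informative, Eq.~\eqref{eq:small-I} is impossible because $\tau_{i+1}\le\tau_r\le\iota$. Hence $F(U)\ge\zeta-\delta$. Under an uninformed strategy all the means vanish, so the expected payment is at most $\delta$. The margin is at least $\zeta-2\delta\ge\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}
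\label{app:linear}
\begin{proof}
By Eq.~\eqref{eq:sandwich}, $\mu_d(U)\in[0,2]$. Since $4^d\le n^{1/4}$, clipping changes the expectation by at most
\[
 \E\bigl[(|Z_d-\mu_d(U)|-1)_+\bigr]\le\int_1^\infty2\exp(-t^2n^{3/4}/128)\,dt=O(n^{-2}).
\]
Together with Eq.~\eqref{eq:bias}, this proves Eq.~\eqref{eq:linear}.

To reach margin $\gamma$, choose an integer $J$ with $2\exp(-J\iota^2/128)\le1-\gamma$. Use $J$ disjoint batches. Make each large enough that the right side of Eq.~\eqref{eq:linear} is at most $\min(\iota/16,\eps/(2J))$, which takes $O(C/(\eps\log(C/\eps)))$ tasks. For each batch, toss a coin whose probability of heads is the payment of the linear rule. Pay one if the fraction of heads is at least $1/4+\iota/8$, and zero otherwise.

The coins are independent with mean $F(U)$. The final expected payment is a binomial tail probability, so it is a nondecreasing $J$-Lipschitz function of $F(U)$. Since $I(SU)\le I(U)$, we have $F(SU)\le F(U)+\eps/J$. The final rule is therefore $\eps$-truthful. The coin mean is at least $\iota/16$ above the threshold for informative $U$, and at least $\iota/16$ below it under an uninformed strategy. Hoeffding's inequality gives margin at least $1-2\exp(-J\iota^2/128)\ge\gamma$.
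\end{proof}

\section{Lower Bounds: Statements and Proofs}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:envelopes}}
\label{app:envelopes}
\begin{proof}
(a) The erasure channel that outputs $Y$ with probability $b$, and a third label otherwise, has $\alpha=\beta=b$. This gives the first inequality.

For the second, let $\beta(V)\le b\le\alpha(W)$. We show that $V=SW$ for some strategy $S$. Put $v_x\coloneqq\min_yV(x,y)$ and $b'\coloneqq\beta(V)$. Let $\alpha_y\ge b'$ be the probability under $W$, given $Y=y$, of a label that reveals $y$. On observing such a label, keep $y$ with probability $b'/\alpha_y$, interpreted as zero if $b'=0$. In all other cases, erase. Given either value of $Y$, that value is kept with probability exactly $b'$. If $y$ is kept, report $x$ with probability $(V(x,y)-v_x)/b'$. After an erasure, report $x$ with probability $v_x/(1-b')$. A branch with zero denominator is never used. The resulting channel is $V$, so $F(V)\le F(W)+\eps$.

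(b) We may assume $b<1$. If $\beta(V)=b'\le b$, the channel with both columns equal to $v/(1-b')$ is uninformed. Its joint distribution is within total variation $b'$ of that of $V$. The laws of $T$ tasks are therefore within $Tb$.

(c) A revealing label has $\|\theta_x\|^2=1/2$, so $I(W)\ge\alpha(W)/2$. Thus $\alpha(W)\ge2\iota$ makes $W$ informative. Every channel with $\beta=0$ is obtained from $W$ by an uninformed strategy.
\end{proof}

\subsection{Random block channels}
\label{app:blocks}
A \emph{block} of size $\sigma>0$ is a $2\times2$ matrix. It is \emph{blank} if all four entries equal $\sigma/2$. It is \emph{revealing} if it is chosen uniformly from
\[
 \begin{pmatrix}\sigma&0\\0&\sigma\end{pmatrix}
 \quad\text{and}\quad
 \begin{pmatrix}0&\sigma\\\sigma&0\end{pmatrix}.
\]
Given $a\in[0,1]$ and $k$ blocks, stack the rows $(a,0)$, $(0,a)$, $(1-a,1-a)$ and the blocks. Add a zero row if needed to reach $C$ rows. Both columns sum to
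\[
 N\coloneqq1+\text{total size of the blocks},
\]
so division by $N$ gives a channel. If the revealing blocks have total size $G$, this channel has $\alpha=\beta=(a+G)/N$.

We construct two random channels $W$ and $V$ of this form. They share $a$ and the block sizes, but differ in which blocks are revealing. The blocks are independent and identically distributed.

The \emph{Poisson sample} of an unnormalized matrix contains, independently for each cell $(x,y)$, a Poisson number of copies of $(x,y)$ with mean $T$ times that entry. A block of size $\sigma$ contributes a Poisson number of pairs with mean $2T\sigma$. Given that this number is $j$, let $\nu_j^{\bl}$ or $\nu_j^{\rev}$ be the law of these pairs in random order, according to the block's type. These laws do not depend on $\sigma$, and $\nu_j^{\bl}$ is uniform on sequences of $j$ cells. Directly from the definitions,
\begin{equation}
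 \nu_j^{\rev}=\nu_j^{\bl}\quad(j\le1),\qquad
 \nu_j^{\rev}\le2^j\nu_j^{\bl}\quad(j\ge2).
 \label{eq:nu}
\end{equation}
Let $P_W$ and $P_V$ be the unconditional laws of the Poisson sample of one block.

\begin{lemma}[Comparison of payments]
\label{lem:transfer}
For every payment rule and every $a\in[0,1]$,
\[
 \E[F(W)]-\E[F(V)]\le\TV(P_W^{\otimes k},P_V^{\otimes k})+e^{-T/4}.
\]
\end{lemma}
\begin{proof}
List the whole Poisson sample in random order and apply the rule to its first $T$ pairs. Pay zero if there are fewer than $T$. Given the channel, the sample size is Poisson with mean $2TN\ge2T$, so it is below $T$ with probability at most $(2/e)^T\le e^{-T/4}$. Given also the sample size, the pairs are independent draws from the normalized distribution. The conditional expected payment therefore lies in $[F-e^{-T/4},F]$. The first three rows contribute a sample that is independent of the blocks and has the same law under $W$ and $V$. The claim follows because payments lie in $[0,1]$.
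\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}
\label{app:first}
\begin{proof}
Take $a=0$. Each block is \emph{heavy} with probability $T/k$. A heavy block has size $1/T$ and is blank in both channels. Every other block has size $6t/k$, is revealing in $W$, and is blank in $V$. Thus $\beta(V)=0$, and $F(V)\le g^+(0)$.

By a Chernoff bound, there are at most $2T\le k/2$ heavy blocks with probability at least $1-e^{-T/3}$. On this event, the revealing blocks of $W$ have total size $G\ge3t$, and $N-G\le3$. Hence $\alpha(W)\ge t/(1+t)$. It follows that $\E[F(W)]\ge g^-(t)-e^{-T/3}$.

Put $\lambda\coloneqq12Tt/k\le1$. On samples of size $j$, we have
\[
 P_W-P_V=(1-T/k)\Poi(\lambda;j)(\nu_j^{\rev}-\nu_j^{\bl}),
 \qquad P_V\ge(T/k)\Poi(2;j)\,\nu_j^{\bl}.
\]
Eq.~\eqref{eq:nu} gives $\chi^2(\nu_j^{\rev}\|\nu_j^{\bl})\le2^j$, and therefore
\[
 \chi^2(P_W\|P_V)\le\frac kT\sum_{j\ge2}\frac{2^j\Poi(\lambda;j)^2}{\Poi(2;j)}
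 \le\frac{e^2k}T\sum_{j\ge2}\frac{\lambda^{2j}}{j!}\le\frac{6k\lambda^4}T.
\]
Kullback--Leibler divergence is at most $\chi^2$ and is additive over blocks. By Pinsker's inequality,
\[
 \TV(P_W^{\otimes k},P_V^{\otimes k})\le\sqrt{3k^2\lambda^4/T}\le250\,T^{3/2}t^2/k.
\]
Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Moment matching and proof of Lemma~\ref{lem:later}}
\label{app:later}

\begin{lemma}[A pair of indistinguishable channels]
\label{lem:pair}
Let $T\ge100$, $C\le T^2$, and $h\in(0,1/2]$. There are random variables $G,H\ge0$ with
\begin{equation}
 \E[H]\le3Mh^2,\qquad \E[G+H]\le3Mh,\qquad P(G<Mh/2)\le6h^2,
 \label{eq:GH}
\end{equation}
and with the following property. Put $N\coloneqq1+G+H$. For every $a\in[0,1]$, there are random channels with $\alpha(W)=(a+G)/N$ and $\beta(V)=(a+H)/N$ such that every payment rule satisfies
\[
 \E[F(W)]-\E[F(V)]\le T^{-2}.
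\]
\end{lemma}
\begin{proof}
\emph{Signed weights.}
For $j=0,\ldots,L$, let
\[
 z_j\coloneqq1+2L^2\bigl(1-\cos(j\pi/L)\bigr)\in[1,5L^2].
\]
Let $\ell_j$ be the value at $h$ of the $j$th Lagrange basis polynomial for these nodes. Since $h<z_0<\cdots<z_L$, the sign of $\ell_j$ is $(-1)^j$. Let $P_L$ be the Chebyshev polynomial of degree $L$. The polynomial $z\mapsto P_L(1-(z-1)/(2L^2))$ takes the value $(-1)^j$ at $z_j$. Interpolating it at $h$ gives
\[
 \sum_j|\ell_j|=P_L\Bigl(1+\frac{1-h}{2L^2}\Bigr)\le P_L(\cosh(1/L))=\cosh1<3.
\]
Define weights on $\{h,z_0,\ldots,z_L\}$ by
\[
 \eta(h)\coloneqq1,\qquad \eta(z_j)\coloneqq-h^2\ell_j/z_j^2.
\]
Interpolating $z^{i-2}$ shows that
\begin{equation}
 \sum_z\eta(z)z^i=0,\qquad 2\le i\le L.
 \label{eq:moments}
\end{equation}
Also $\|\eta\|_1\ge1$ and $\sum_j|\eta(z_j)|\le\sum_jz_j|\eta(z_j)|\le3h^2$.

\emph{The channels.}
For each block, draw $z$ with probability $|\eta(z)|/\|\eta\|_1$, and give the block size $z/(160TL)$. If $\eta(z)>0$, make it revealing in $W$ and blank in $V$. If $\eta(z)<0$, do the reverse. Let $G$ and $H$ be the total revealing sizes in $W$ and $V$. Their law does not depend on $a$.

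The bounds on $\eta$ give $\E[H]\le3Mh^2$ and $\E[G+H]\le M(h+3h^2)\le3Mh$. A block has $z\ne h$ with probability at most $3h^2$. By Markov's inequality, at least half the blocks have $z=h$ with probability at least $1-6h^2$. In that case $G\ge Mh/2$. This proves Eq.~\eqref{eq:GH}.

\emph{Indistinguishability.}
A block drawn at $z$ has Poisson mean $\lambda_z\coloneqq z/(80L)\le L/16$. On samples of size $j$,
\[
 P_W-P_V=\frac{\nu_j^{\rev}-\nu_j^{\bl}}{\|\eta\|_1}\sum_z\eta(z)\Poi(\lambda_z;j).
\]
This vanishes for $j\le1$. For $j\ge2$, expand
$\Poi(\lambda;j)=\sum_{i\ge0}(-1)^i\lambda^{i+j}/(i!\,j!)$.
Terms with $i+j\le L$ vanish by Eq.~\eqref{eq:moments}. Hence
\[
 \TV(P_W,P_V)\le\sum_{i+j>L}\frac{(L/16)^{i+j}}{i!\,j!}
 =\sum_{l>L}\frac{(L/8)^l}{l!}\le\sum_{l>L}(e/8)^l\le e^{-L}.
\]
Lemma~\ref{lem:transfer} bounds the payment difference by $ke^{-L}+e^{-T/4}\le T^{-3}+e^{-T/4}\le T^{-2}$.
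\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:later}]
Apply Lemma~\ref{lem:pair} with $a=0$ and $h\coloneqq4t/M$. Then $t'=3Mh^2/\delta$, and $t'\le t$ means $h\le\delta/12$. By Eq.~\eqref{eq:GH} and Markov's inequality, the event $\{G\ge2t,\ H\le t'\}$ fails with probability at most $6h^2+\delta$.

On this event, $\alpha(W)$ has odds $G/(1+H)\ge t$, because $t'\le1$. Also $\beta(V)$ has odds $H/(1+G)\le t'$. Thus $F(W)-F(V)\ge g^-(t)-g^+(t')$ on the event. Both sides always lie in $[-1,1]$, so
\[
 g^-(t)-g^+(t')\le T^{-2}+2(6h^2+\delta)\le T^{-2}+3\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower-fixed}}
\label{app:lower-fixed}
\begin{proof}
By ignoring tasks, we may assume $T=\lfloor cT_r(C)\rfloor$, where $c\in(0,1)$ is chosen below. As $C\to\infty$, we have $T=o(C)$, $M\to\infty$, and eventually $C\le T^2$. Put $\delta\coloneqq\xi/(6r)$ and $B\coloneqq\delta M/48$. Define
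\[
 t_r\coloneqq b/(1-b),\qquad t_{i-1}\coloneqq t_i^2/B\quad(2\le i\le r).
\]
For large $C$, each $t_{i-1}\le\min(1,t_i)$. Lemmas~\ref{lem:later} and~\ref{lem:envelopes}(a) give
\[
 g^-(t_i)\le g^-(t_{i-1})+\eps+3\delta+T^{-2},\qquad 2\le i\le r.
\]
Since $t_1\le t_r$ and $T=o(k)$, Lemma~\ref{lem:first} applies at $t_1$. Adding the inequalities yields
\[
 f^-(b)\le f^+(0)+(r-1)\eps+\xi/2+250\,T^{3/2}t_1^2/k+o(1).
\]
The recursion gives $t_1/B=(t_r/B)^{2^{r-1}}$, so $t_1^4=t_r^{\kappa+1}/B^{\kappa-3}$. Using $k\ge C/6$ and $L\le6\log C$, we obtain
\[
 \frac{T^3t_1^4}{k^2}=O\!\left(\frac{T^\kappa(\log C)^{\kappa-3}}{C^{\kappa-1}}\right)=O(c^\kappa),
\]
with constants depending only on $r,b,\xi$. Choosing $c$ small makes $250\,T^{3/2}t_1^2/k\le\xi/4$, which proves the first assertion.

For the second, take $b=2\iota$ and $\xi<\gamma-(r-1)\eps$, and compare with Lemma~\ref{lem:envelopes}(c).
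\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower-small}}
\label{app:lower-small}
\begin{proof}
\emph{Parameters.}
Put $\delta\coloneqq\gamma/16$, $h\coloneqq\delta/96$, $c\coloneqq\gamma h/10^6$, and $t_\star\coloneqq2\iota/(1-2\iota)$. Suppose an $\eps$-truthful rule with margin $\gamma$ exists for
\[
 T\coloneqq\left\lfloor\frac{cC}{\eps\log(C/\eps)}\right\rfloor.
\]
Taking $c_0$ small makes $\eps$ small and $C/\eps$ large. We may then assume $T\ge100$, $T^2\ge C/\eps$, and $\log(C/\eps)\le L\le6\log(C/\eps)$. Eq.~\eqref{eq:kLM} gives
\[
 \frac{\eps}{5760\,c}\le M\le\frac{\eps}{c}.
\]
Reducing $c_0$ further, we may assume $M\le1$ and $3Mht_\star\le1/4$. Set $\eps'\coloneqq\eps+T^{-2}\le2\eps$ and $t_0\coloneqq Mh/2$.

\emph{Averaging over the erasure level.}
Lemmas~\ref{lem:pair} and~\ref{lem:envelopes}(a) give, for every $a\in[0,1]$,
\begin{equation}
 \E\left[f^+\Bigl(\frac{a+G}N\Bigr)-f^+\Bigl(\frac{a+H}N\Bigr)\right]\le\eps'.
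 \label{eq:each-a}
\end{equation}
For $0\le v\le G+H$, let $\Delta(v)\coloneqq f^+((1+v)/N)-f^+(v/N)$. This lies in $[0,1]$ by monotonicity. A change of variables gives
\[
 \int_0^1f^+\Bigl(\frac{a+G}N\Bigr)\,da=\int_0^1f^+\Bigl(\frac aN\Bigr)\,da+\int_0^G\Delta(v)\,dv,
\]
and the same identity holds with $H$ in place of $G$. Integrating Eq.~\eqref{eq:each-a} over $a$ therefore yields
\[
 \E\int_0^G\Delta(v)\,dv\le\eps'+\E[H]\le\eps'+3Mh^2.
\]
The event $\{G\ge t_0,\ G+H\le1/t_\star\}$ has probability at least $1-6h^2-3Mht_\star\ge1/2$. On this event, $1/N\ge2\iota$ and $N\ge1+t_0$. Hence $\Delta(v)\ge f^+(2\iota)-g^+(t_0)$ for $v\in[0,t_0]$. Since $\Delta\ge0$ everywhere,
\begin{equation}
 f^+(2\iota)-g^+(t_0)\le\frac{2(\eps'+3Mh^2)}{t_0}=\frac{4\eps'}{Mh}+12h\le\frac{4\eps'}{Mh}+\delta.
 \label{eq:averaged}
\end{equation}

\emph{Descending to independence.}
Let $\delta_i\coloneqq2^{-i}\delta$ and $t_{i+1}\coloneqq48t_i^2/(\delta_iM)$. The numbers $x_i\coloneqq96t_i/(\delta_iM)$ satisfy $x_0=1/2$ and $x_{i+1}=x_i^2$. In particular, $t_{i+1}=x_it_i/2\le t_i\le1$. Lemmas~\ref{lem:envelopes}(a) and~\ref{lem:later} give
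\[
 g^+(t_i)\le g^+(t_{i+1})+\eps'+3\delta_i.
\]
For $j\coloneqq\lceil\log_2\log_2C\rceil$, we have $x_j\le1/C$. Thus $Tt_j\le\delta TM/C\le\delta$, and Lemma~\ref{lem:envelopes}(b) gives $g^+(t_j)\le f^+(0)+\delta$. Summing,
\begin{equation}
 g^+(t_0)\le f^+(0)+j\eps'+7\delta.
 \label{eq:descent}
\end{equation}

\emph{Contradiction.}
Lemma~\ref{lem:envelopes}(a) and (c) give $f^+(2\iota)\ge f^+(0)+\gamma$. Eqs.~\eqref{eq:averaged} and~\eqref{eq:descent} then imply
\[
 \gamma\le8\delta+2\eps j+\frac{8\eps}{Mh}
 \le\frac\gamma2+2\eps j+\frac{46080\,c}{h}
 \le\frac{3\gamma}4+2\eps j.
\]
For $C\ge5$, we have $j=O(\log\log C)$. A sufficiently small $c_0$ makes $2\eps j<\gamma/4$, which is a contradiction.
\end{proof}

\section{Joint Deviations: Proof of Theorem~\ref{thm:joint}}
\label{app:joint}
\begin{proof}
\emph{Upper bound.}
Define the maximal covariance
\[
 \Gamma(U)\coloneqq\max_{\varphi,\psi\in[-1,1]^C}\Cov_U(\varphi(X),\psi(Y)).
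\]
It vanishes on product distributions. Averaging $\varphi$ and $\psi$ over the two strategies shows that $\Gamma(SUR^{\mathsf T})\le\Gamma(U)$.

For a uniform sign vector $\psi$, Khintchine's inequality gives $\E|\langle\theta_x,\psi\rangle|\ge\|\theta_x\|/\sqrt3$. Choosing $\varphi(x)$ to be the sign of $\langle\theta_x,\psi\rangle$ and averaging over $\psi$ yields
\[
 \Gamma(U)\ge\frac1{\sqrt3}\sum_xp_x\|\theta_x\|\ge\frac{I(U)}{\sqrt6}\ge\frac{I(U)}3.
\]
Let $\widehat U$ be the empirical distribution of the reported pairs. The maximum defining $\Gamma$ is attained at a pair of sign vectors. Hoeffding's inequality and a union bound over the $4^C$ pairs give $\E|\Gamma(\widehat U)-\Gamma(U)|=O(\sqrt{C/T})$, uniformly in $U$.

Pay $\min(1,3\Gamma(\widehat U)/\iota)$. The expected payment is within $O(\sqrt{C/T}/\iota)$ of $\min(1,3\Gamma(U)/\iota)$. The latter cannot increase under joint deviations. It equals one on informative distributions and zero on product distributions. It suffices to make the error at most $\min(\eps,1-\gamma)/2$, which takes $O(C/\eps^2)$ tasks.

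\emph{Lower bound.}
We use paired perturbations in the manner of \citet{paninski2008}. Let $l\coloneqq\lfloor C/2\rfloor$. Draw $\varphi\in\{-1,1\}^{2l}$ with independent uniform odd coordinates and $\varphi_{2i}=-\varphi_{2i-1}$. Draw $\psi$ independently in the same way. On $[2l]^2$, set
\[
 U_{\varphi,\psi}(x,y)\coloneqq\frac{1+\varphi_x\psi_y}{4l^2},
 \qquad U_0(x,y)\coloneqq\frac1{4l^2}.
\]
Suppose both annotators merge their labels according to these signs. They then produce the distribution $U_1$ of two equal uniform binary labels. Since $I(U_1)=1/2$, joint truthfulness and the joint margin imply
\begin{equation}
 F(U_0)+\gamma\le F(U_1)\le\E[F(U_{\varphi,\psi})]+\eps.
 \label{eq:joint-chain}
\end{equation}
Let $A$ and $B$ be independent sums of $l$ uniform signs. Expanding the second moment of the likelihood ratio gives, for $T<l$,
\begin{align*}
 1+\chi^2\bigl(\E[U_{\varphi,\psi}^{\otimes T}]\,\big\|\,U_0^{\otimes T}\bigr)
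 &=\E\bigl[(1+AB/l^2)^T\bigr]\le\E\bigl[e^{TAB/l^2}\bigr]\\
 &\le\E\bigl[e^{T^2A^2/(2l^3)}\bigr]\le(1-T^2/l^2)^{-1/2}.
\end{align*}
The last two steps use that $B/\sqrt l$ and $A/\sqrt l$ are $1$-sub-Gaussian. If $T/C$ is a sufficiently small constant, the two sample laws are within total variation less than $\gamma-\eps$. This contradicts Eq.~\eqref{eq:joint-chain}.
\end{proof}

\end{document}
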